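# A Newton-cutting-plane algorithm for routing with logarithmically many ascent steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Lemaréchal, Ouorou and Petrou proved, without a rate, that their Newton-cutting-plane algorithm converges on feasible routing problems with Kleinrock delay. We restore the capacity constraints in its quadratic master problem and damp its first trial step. Started from the zero-load prices, the new algorithm returns a feasible $\varepsilon$-optimal flow after $O(\ln((2+\bar f)/\varepsilon))$ ascent steps, where $\bar f$ is the optimal delay. The constant depends only on the two line-search tolerances, whose sum must be less than 1. If the generated paths are also merged into one subgraph per origin, the total number of iterations, null-steps included, is at most $mn+O(\ln(2+\bar f))+\log_2\log_2(1/\varepsilon)$ on a graph with $m$ nodes and $n$ arcs. Master problems are solved exactly, and no nondegeneracy is assumed. We also give rates for the original algorithm, and show that it can make exponentially many ascent steps when the shortest-path term is replaced by a general polyhedral function.

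**Keywords** Bundle methods · Newton's method · Multicommodity flows · Kleinrock delay function · Complexity

## 1 Introduction

### 1.1 The model

The routing problem studied in this paper is

$$\begin{aligned}\min\ \ & f(y):=\sum_{j=1}^n\frac{y_j}{1-y_j}\\ \text{s.t.}\ \ & Ax^k=b^k,\quad x^k\ge0,\qquad k=1,\dots,K,\\ &\sum_{k=1}^Kx_j^k=c_jy_j,\quad y_j<1,\qquad j=1,\dots,n,\end{aligned}\tag{1.1}$$

with the following data and variables:

- a directed graph with $m$ nodes, $n$ arcs, incidence matrix $A$ and capacities $c_j>0$;
- $K$ commodities, the vector $b^k$ prescribing a demand from one origin to one destination;
- the flow $x^k$ of each commodity, and the *load* $y_j$ of each arc as a fraction of its capacity.

We assume that (1.1) is feasible. We denote by $\bar f$ its optimal value and by $\bar y$ the optimal load, and we set

$$R:=\max_j\frac1{1-\bar y_j}\le 1+\bar f .$$

For rational data, $R$ and $\bar f$ can be exponential in the input length. Their logarithms are polynomial in it, as is seen from a vertex solution of the linear program minimizing the largest load.

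### 1.2 Known convergence results: outline

The Lagrangian dual of (1.1) maximizes $\theta=\Phi+\Pi$, where $\Phi$ is smooth and $\Pi$ is computed by a shortest-path oracle. The algorithm `Ncp` of Lemaréchal, Ouorou and Petrou [10] models $\Phi$ to second order and $\Pi$ by cutting planes. Theorems 7.4, 7.6, 8.1 and 8.2 of [10] establish dual and primal convergence, with no bound on the number of steps.

Write $\Delta_1$ for the initial dual gap. The quantitative results closest to our problem belong to three families.

(i) *Bundle methods.* The general estimates for nonsmooth functions are polynomial in $1/\varepsilon$, even under quadratic growth [5]. Lin and Zhang [11] obtain a linear rate for piecewise smooth functions, with a bound that grows with the number of pieces and with a condition number. Another convergent bundle method for (1.1) is given in [9].

(ii) *Newton-type methods.* The function $-\Phi$ is self-concordant on the dual feasible set. For this class, damped proximal Newton methods have a global phase of $O(\Delta_1)$ steps [16]. In the smooth case, path-following reduces this to about $\sqrt{\Delta_1}$ [6]. Proximal path-following with a barrier of parameter $\nu$, here of order $n$, takes $O(\sqrt\nu\ln(1/\varepsilon))$ steps [15]. Newton steps are combined with a linear oracle in [4, 12]. Under strict complementarity, the final phase of [4] uses $O(\ln(1/\varepsilon)\ln\ln(1/\varepsilon))$ oracle calls.

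(iii) *Localization methods.* These treat the polyhedron as a black box. Their oracle bounds are proportional to $\ln(1/\varepsilon)$, with a factor of at least $n$; see [17] and the recent work [8].

### 1.3 The proposed algorithm

We make two changes to `Ncp`.

- *Damping.* The line-search starts from a shorter step when the master problem proposes large relative changes of the prices. This gives the version `Dncp`.
- *Capacities.* The quadratic model of $\Phi$ is continued linearly once its slope corresponds to a saturated arc. The master problem remains a quadratic program, with $n$ more variables. Together with damping, this gives our main version `Cncp`.

Set $L:=\ln(2+R+\Delta_1)$ and

$$N:=\begin{cases}\min\{1+\Delta_1,\ R^2L\}&\text{for }\mathtt{Ncp},\\ nL&\text{for }\mathtt{Dncp},\\ L&\text{for }\mathtt{Cncp}.\end{cases}\tag{1.2}$$

From the zero-load prices we have $\Delta_1\le\bar f$, hence $L\le\ln(3+2\bar f)$.

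Our main result is Theorem 8.2. It assumes exact computations and line-search tolerances with $\kappa+\kappa'<1$. Each version then returns a feasible $\varepsilon$-optimal flow after $O(N+\ln(1/\varepsilon))$ ascent steps, and after at most

$$P+O(N)+\log_2\log_2(1/\varepsilon)$$

iterations in all. Here $P$ counts the iterations at which the oracle corrects the model of $\Pi$. In all our results, the constants in $O(\cdot)$ depend only on $\kappa$ and $\kappa'$. For `Cncp`, the powers of $\Delta_1$ or $n$ found in (ii) are thus replaced by one logarithm, and the resulting dependence on $\bar f$ is sharp.

With the bundle of [10], we only know that $P$ is at most the number of paths generated. When paths are merged by origin, $P\le mn$ and the whole count is polynomial. This last bound uses the graph structure, and it improves on (iii) when high accuracy is required.

Several ingredients are borrowed. The relaxation and the two line-search tests come from [10]. Merging paths is column generation in an extended formulation [14], and origin-based subgraphs are used in [2]. The potential of Sect. 7.1 adds a Bregman-type distance to the gap, as in mirror descent [13], and our count of short steps follows an idea of Garg and Könemann [7].

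Models that are quadratic only near the current point appear in $\ell_p$-regression [1, 3]. The refinement argument of [1] relies on superlinear growth of the Taylor remainder. The remainder of $\Phi$ grows only linearly, so a different argument is needed.

Sections 2 to 4 describe the dual problem, its model and the inequality on which the analysis rests. Section 5 treats the line-search and Sect. 6 states the algorithm. Dual rates are proved in Sect. 7, the main theorem in Sect. 8, and lower bounds in Sect. 9.

## 2 Lagrangian relaxation

Let $X\subset\mathbb R^n_+$ be the polytope of loads obtained by splitting each demand among elementary paths, regardless of capacities. Set $f(y)=+\infty$ if some $y_j\ge1$. Circuits can only increase $f$, so (1.1) amounts to minimizing $f$ over $X$.

For prices $u$ in $U:=[1,+\infty[^{\,n}$, define

$$\Phi(u):=\min_{y\ge0}\{f(y)-u^\top y\}=-\sum_j(\sqrt{u_j}-1)^2,\qquad \Pi(u):=\min_{y\in X}u^\top y,\qquad\theta:=\Phi+\Pi.$$

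For any $u\ge0$, the oracle evaluates $\Pi(u)$ by computing shortest paths with arc lengths $u_j/c_j$. Our $u_j$ is $c_j$ times the multiplier of [10], a change of units that does not affect `Ncp`. The zero-load prices are $u=(1,\dots,1)$, where $\theta\ge0$.

Weak duality gives $\theta\le\bar f$. Direct expansion shows that, for $u,v\in U$,

$$\Phi(v)=\Phi(u)+\nabla\Phi(u)^\top(v-u)-\sum_j\frac{(\sqrt{v_j}-\sqrt{u_j})^2}{\sqrt{u_j}}.\tag{2.1}$$

**Proposition 2.1** *The point $\bar u$ with $\bar u_j=(1-\bar y_j)^{-2}$ maximizes $\theta$ over $U$, and $\theta(\bar u)=\bar f$. The gap $\Delta(u):=\theta(\bar u)-\theta(u)$ satisfies*

$$\sum_j(\sqrt{u_j}-\sqrt{\bar u_j})^2\le R\,\Delta(u)\qquad\text{for all }u\in U.\tag{2.2}$$

*Proof* The lower semicontinuous function $f$ attains its minimum on $X$, at a point $\bar y$ which is unique by strict convexity. Since $\bar u=\nabla f(\bar y)$, this point attains both minima defining $\Phi(\bar u)$ and $\Pi(\bar u)$. Hence $\theta(\bar u)=\bar f$.

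Optimality of $\bar u$ gives $\Pi(u)\le\Pi(\bar u)-\nabla\Phi(\bar u)^\top(u-\bar u)$ on $U$. Add the expansion (2.1) of $\Phi(u)$ around $\bar u$, and use $\sqrt{\bar u_j}\le R$. □

## 3 Model of the dual function

Let $\hat u\in U$ be the stability center and put $\mu_j:=\sqrt{\hat u_j}\ge1$. For $\omega\in\{2,+\infty\}$, our model of the smooth part is

$$\tilde\Phi(\hat u+h):=\Phi(\hat u)+\nabla\Phi(\hat u)^\top h-\sum_j\mu_j\,\psi\Big(\frac{h_j}{\hat u_j}\Big),\qquad\psi(d):=\begin{cases}d^2/4&\text{if }d\le\omega,\\ d-1&\text{if }d>\omega.\end{cases}\tag{3.1}$$

It is concave and continuously differentiable. With $d_j=h_j/\hat u_j$, it can be rewritten as

$$\tilde\Phi(\hat u+h)=\sum_j\big[\mu_j(2+d_j-\psi(d_j))-1-(\hat u_j+h_j)\big].\tag{3.2}$$

For $\omega=+\infty$, this is the Taylor model $\tilde\Phi_\infty$ of [10]. For $\omega=2$, we have

$$\tilde\Phi(\hat u+h)=\max_{e\ge0}\Big\{\tilde\Phi_\infty(\hat u+h-e)-\sum_je_j\Big\},$$

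the maximum being attained at $e_j=(h_j-2\hat u_j)_+$. The variable $e_j$ plays the role of a multiplier for the capacity of arc $j$.

The model of the polyhedral part is $\hat\Pi(u):=\min_{y\in\hat X}u^\top y\ge\Pi(u)$. The polytope $\hat X\subset X$ is obtained by restricting each commodity to a set of admissible paths, in one of two ways.

- In the *path bundle* of [10], the admissible paths of a commodity are those stored for it.
- In the *merged bundle*, each origin $o$ has a set $E_o$, made of all arcs of the stored paths issued from $o$. A commodity with origin $o$ may use any elementary path in $E_o$.

The merged model is expressed with node potentials $\pi^o_i$. One maximizes the demand-weighted sum of the potentials at the destinations, subject to $\pi_o^o=0$ and to $\pi^o_{i'}-\pi^o_i\le u_j/c_j$ for each arc $j=(i,i')\in E_o$. These arc constraints have at most three times as many nonzero coefficients as the cuts built from the same paths.

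In all cases, the *master problem*

$$\max\{\tilde\Phi(\hat u+h)+\hat\Pi(\hat u+h):\ \hat u+h\in U\}\tag{3.3}$$

is therefore a concave quadratic program.

**Proposition 3.1** (a) *Problem (3.3) has a solution if $\omega=+\infty$, or if $\hat X$ contains a point $y\le(1,\dots,1)$.*

(b) *Let $u\ge0$ satisfy $\hat\Pi(u)>\Pi(u)$. Storing the shortest paths found at $u$ gives some commodity a new path in the path bundle, and gives some $E_o$ a new arc in the merged bundle.*

*Proof* (a) If $\omega=+\infty$, the objective is strongly concave. Otherwise $\hat\Pi(u)\le\sum_ju_j$ on $U$. Since $d-\psi(d)\le1$, (3.2) shows that the objective is bounded from above. A feasible quadratic program with this property attains its maximum.

(b) In the contrary case, all these shortest paths would already be admissible, and $\hat\Pi(u)=\Pi(u)$. □

## 4 Toward dual convergence: the basic inequality

From now on, $h$ denotes any solution of (3.3), and

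$$d_j:=\frac{h_j}{\hat u_j},\qquad g_j:=\min\{d_j,\omega\},\qquad a_j:=1-\frac{g_j}2,$$

$$\delta:=\tilde\Phi(\hat u+h)+\hat\Pi(\hat u+h)-\theta(\hat u),\qquad\Delta:=\Delta(\hat u).$$

Because $\hat u+h\in U$, we have $d_j\ge g_j>-1$. We also have $\psi(d_j)=g_jd_j/2-g_j^2/4$ and

$$\nabla_j\tilde\Phi(\hat u+h)=\nabla_j\Phi(\hat u)-\frac{g_j}{2\mu_j}=\frac{a_j}{\mu_j}-1.\tag{4.1}$$

**Proposition 4.1** *Let $v\in U$ and $r_j:=\sqrt{v_j}/\mu_j-1$. Then*

$$\theta(v)-\theta(\hat u)\le\delta+\sum_j\mu_j\Big[g_j\Big(r_j+\frac{r_j^2}2\Big)-r_j^2-\frac{g_j^2}4\Big].\tag{4.2}$$

*In particular,*

$$\sum_j\mu_jg_j^2\le4\delta\qquad\text{and}\qquad\|g\|_\infty\le2\sqrt\delta.\tag{4.3}$$

*If $\delta\le1/4$, then $g=d$, $a_j\ge1/2$ for all $j$, and*

$$\Delta\le\delta+\sum_j\mu_j\Big(\frac{d_j^2}{4a_j}-\frac{d_j^2}4\Big)\le2\delta.\tag{4.4}$$

*Proof* Optimality in (3.3) gives

$$\Pi(v)\le\hat\Pi(v)\le\hat\Pi(\hat u+h)-\nabla\tilde\Phi(\hat u+h)^\top(v-\hat u-h).$$

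Add (2.1) written with $u=\hat u$. Using (3.1), (4.1) and $v_j-\hat u_j=\mu_j^2(2r_j+r_j^2)$, we obtain

$$\theta(v)-\theta(\hat u)\le\delta+\sum_j\mu_j\Big[\psi(d_j)-r_j^2+\frac{g_j}2(2r_j+r_j^2-d_j)\Big],$$

which is (4.2). The choice $v=\hat u$ yields (4.3).

If $\delta\le1/4$, then $|g_j|\le1<\omega$, so $g=d$. Take $v=\bar u$ in (4.2). The bound $d_jr_j-a_jr_j^2\le d_j^2/(4a_j)$ gives the first inequality of (4.4). The second follows from $a_j\ge1/2$ and (4.3). □

Far from the solution, we also need to measure how much the prices still have to rise. We use the one-sided distance

$$D(u):=\sum_j\frac{(\sqrt{\bar u_j}-\sqrt{u_j})_+^2}{\sqrt{u_j}},$$

which is nonincreasing in each $u_j$. By (2.2), $D(u)\le R\Delta(u)$ on $U$.

**Corollary 4.2** *Put $r_j:=\sqrt{\bar u_j}/\mu_j-1$, $J:=\{j:r_j>0\}$ and $p_j:=\mu_jg_j(r_j+r_j^2/2)$. Then $D:=D(\hat u)$ equals $\sum_{j\in J}\mu_jr_j^2$, and*

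$$\Delta+D\le\delta+\sum_{j\in J}p_j.\tag{4.5}$$

*Proof* Take $v=\bar u$ in (4.2). For $j\notin J$ we have $-1<r_j\le0$, so the bracket is at most $|g_j||r_j|-r_j^2-g_j^2/4\le0$. For $j\in J$, drop the term $-g_j^2/4$. □

## 5 Ascent steps, null-steps and damping

Fix tolerances $0<\kappa'\le\kappa$ with $\lambda:=1-\kappa-\kappa'>0$, and suppose $\delta>0$. As in [10], a trial point $u^+=\hat u+th$ gives an *ascent step* if

$$\theta(u^+)\ge\theta(\hat u)+\kappa t\delta.\tag{5.1}$$

Failing this, it gives a *null-step* if

$$\Pi(u^+)\le\Pi(\hat u)+t[\hat\Pi(\hat u+h)-\Pi(\hat u)]-\kappa't\delta.\tag{5.2}$$

When both tests fail, $t$ is halved. The three versions differ in $\omega$ and in the first stepsize $t_0$:

| Version | $\omega$ | $t_0$ |
|---|---|---|
| `Ncp` | $+\infty$ | $1$ |
| `Dncp` | $+\infty$ | $1/\max\{1,2\lVert g\rVert_\infty\}$ |
| `Cncp` | $2$ | $1/\max\{1,2\lVert g\rVert_\infty\}$ |

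In `Cncp` we have $-1<g_j\le2$, so that $t_0\ge1/4$.

We call an iteration *exact* if $\hat\Pi=\Pi$ at the last point where it calls the oracle, the comparison being made before the bundle is updated. Otherwise we call it *enriching*.

**Lemma 5.1** (a) *One of the two tests holds whenever $t\le16/25$. Thus the line-search calls the oracle at most twice, and ends with $t\ge\min\{t_0,8/25\}$.*

(b) *If $\delta\le\lambda^2/36$, it ends with $t=1$.*

(c) *Every null-step is enriching, and every ascent step satisfies*

$$\Delta\ge\frac\kappa4\min\{\delta,\sqrt\delta\}.\tag{5.3}$$

*Proof* If both tests fail, subtraction gives $\Phi(u^+)-\Phi(\hat u)<t[\tilde\Phi(\hat u+h)-\Phi(\hat u)]-\lambda t\delta$. By (2.1) and (3.1), this means

$$E(t):=\sum_j\mu_j\Big[\big(\sqrt{1+td_j}-1\big)^2-t\psi(d_j)\Big]>\lambda t\delta.\tag{5.4}$$

(a) Let $t\le16/25$. If $d_j\le\omega$, we use $\sqrt{1+td_j}\ge3/5$ to write

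$$\big(\sqrt{1+td_j}-1\big)^2=\frac{t^2d_j^2}{(1+\sqrt{1+td_j})^2}\le\frac{25}{64}t^2d_j^2\le\frac{td_j^2}4.$$

If $d_j>\omega=2$, then $\sqrt{1+td_j}\ge1+t/2$. The same square equals $2+td_j-2\sqrt{1+td_j}$, which is at most $t(d_j-1)$. Hence $E(t)\le0$, and (5.4) is impossible.

(b) By (4.3), $\|g\|_\infty\le1/3$, so $t_0=1$ and $g=d$. The $j$th bracket in $E(1)$ is $d_j^2[(1+\sqrt{1+d_j})^{-2}-1/4]$. It is nonpositive if $d_j\ge0$. Otherwise it is at most

$$d_j^2\big[(2-|d_j|)^{-2}-\tfrac14\big]\le\tfrac34|d_j|^3,$$

by convexity of $x\mapsto(2-x)^{-2}$ on $[0,1]$. Then (4.3) gives $E(1)\le6\delta^{3/2}\le\lambda\delta$, which excludes (5.4).

(c) Test (5.2) and concavity of $\hat\Pi$ imply

$$\Pi(u^+)<(1-t)\hat\Pi(\hat u)+t\hat\Pi(\hat u+h)\le\hat\Pi(u^+).$$

At an ascent step, $\Delta\ge\kappa t\delta$. Besides, (a) and (4.3) give $t\ge\frac14\min\{1,\delta^{-1/2}\}$. □

*Remark 5.2* In [10], the next stepsize may be any number in $[0.01t,0.99t]$. Part (a) then gives at most 46 oracle calls and $t\ge\min\{t_0,0.0064\}$. Only the constants in our results would change.

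## 6 The algorithm

The input consists of a starting point $u^1\in U$ and an accuracy $\varepsilon\in[0,1/2]$. The initial gap is $\Delta_1:=\Delta(u^1)$.

**Algorithm 6.1** (`Ncp`, `Dncp`, `Cncp`) Set $\hat u=u^1$ and store the shortest paths at $u^1$.

STEP 0 (*Capacity phase, for* `Cncp` *only*). Find a maximizer $w$ of $\hat\Pi$ over the unit simplex. If $\hat\Pi(w)>1$, call the oracle at $w$, store its paths and repeat this step.

STEP 1 (*Master problem*). Solve (3.3) to obtain $h$, $g$ and $\delta$.

STEP 2 (*Stopping test*). If $\delta\le\varepsilon/2$, return $\hat u$ and the load $\hat y$ of Sect. 8.

STEP 3 (*Line-search*). Starting from $t=t_0$, call the oracle at $u^+=\hat u+th$ and halve $t$ until (5.1) or (5.2) holds.

STEP 4 (*Updating*). If (5.1) holds, replace $\hat u$ by $u^+$. Store the shortest paths at $u^+$ and return to Step 1.

Each oracle call in Step 0 counts as an iteration. It is enriching, because $\Pi(w)\le w^\top\bar y<1$. When Step 0 ends, the minimax theorem shows that $\hat X$ contains a point $y\le(1,\dots,1)$. Since $\hat X$ never shrinks, all later master problems have solutions.

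Let $P$ be the total number of enriching iterations. By Proposition 3.1(b), $P$ is finite. With the path bundle, it is at most the number of stored pairs (commodity, path). With the merged bundle, it is at most $n$ times the number of origins, so $P\le mn$.

## 7 Dual convergence

We first count the ascent steps, whatever the quality of $\hat\Pi$. We then show that, near the solution, exact iterations square the gap.

### 7.1 Case of a large gap

In the damped versions, an ascent step reduces a suitable combination of $\Delta$ and $D$, even if it hardly reduces $\Delta$.

**Lemma 7.1** *Set $\Psi(u):=\Delta(u)+\frac\kappa{13}D(u)$. Every ascent step of* `Dncp` *or* `Cncp` *satisfies*

$$\Psi(u^+)\le\Big(1-\frac{\kappa t}{20}\Big)\Psi(\hat u).$$

*Proof* We use the notation of Corollary 4.2, together with

$$q_j:=\sqrt{1+tg_j},\qquad\xi_j:=\frac2{q_j(1+q_j)}.$$

Since $t\le t_0$, we have $1/2\le q_j^2\le3/2$. Therefore

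$$0.7\le\xi_j\le1.7,\qquad1-\frac1{q_j}=\frac{t\xi_jg_j}2,\qquad\frac{(q_j-1)^2}{q_j}=\frac{t^2g_j^2}{q_j(1+q_j)^2}\le\frac{tg_j^2}2.\tag{7.1}$$

Because $d_j\ge g_j$, we have $u_j^+\ge\hat u_jq_j^2$. By monotonicity, the $j$th term of $D(u^+)$ is then at most $\mu_j(1+r_j-q_j)_+^2/q_j$. For $j\notin J$, this is at most $\mu_j(q_j-1)^2/q_j$. For $j\in J$, we use the identity

$$\frac{(1+r_j-q_j)^2}{q_j}=r_j^2-\Big(1-\frac1{q_j}\Big)(2r_j+r_j^2)+\frac{(q_j-1)^2}{q_j}.$$

Summing over $j$ and using (7.1) and (4.3),

$$D(u^+)\le D-t\sum_{j\in J}\xi_jp_j+2t\delta.\tag{7.2}$$

Now $\xi_jp_j\ge0.7p_j-(-p_j)_+$. If $j\in J$ and $p_j<0$, then $-1<g_j<0$, so that

$$-p_j\le\mu_j\Big(|g_j|r_j+\frac{r_j^2}2\Big)\le\mu_j(0.6\,r_j^2+2.5\,g_j^2).$$

With (4.5) and (4.3), it follows that

$$\sum_{j\in J}\xi_jp_j\ge0.7(\Delta+D-\delta)-0.6D-10\delta.$$

Insert this in (7.2):

$$D(u^+)\le D-t(0.7\Delta+0.1D)+13t\delta.$$

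Multiply by $\kappa/13$ and add $\Delta(u^+)\le\Delta-\kappa t\delta$, which is (5.1). The terms in $\delta$ cancel. The result follows because both $0.7\kappa/13$ and $0.1$ exceed $\kappa/20$. □

**Theorem 7.2** *Let $\tau\in\,]0,1]$ and let $N$ be given by (1.2). In each version, the number of ascent steps that start with $\Delta>\tau$ is $O(N+\ln(1/\tau))$. For* `Cncp`, *the gap after $i$ ascent steps is at most*

$$2R\Delta_1\,(1-\kappa/80)^i.\tag{7.3}$$

*Proof* The gap never increases, and only ascent steps move $\hat u$. We also have $\Delta\le\Psi$ and $\Psi(u^1)\le2R\Delta_1$.

For `Cncp`, Lemma 5.1(a) gives $t\ge1/4$. Lemma 7.1 then yields (7.3), from which the count follows.

For `Dncp`, let $\sigma(\tau)$ be the sum of the stepsizes of the ascent steps that start with $\Delta>\tau$. If there is such a step, Lemma 7.1 gives

$$\sigma(\tau)\le1+\frac{20}\kappa\ln\frac{2R\Delta_1}\tau=O(L+\ln(1/\tau)).$$

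Steps with $t_0\ge1/2$ have $t\ge8/25$, so their number is $O(\sigma(\tau))$.

Call the other ascent steps *short*. At a short step, $t=t_0$ and $\|d\|_\infty>1$. This norm is attained at a positive component, so one price is multiplied by $3/2$. Moreover $\delta>1/4$ by (4.3), hence $\Delta>\kappa/16$ by (5.3).

At any ascent step, $td_j\ge-\min\{t,1/2\}$, so each $\ln\hat u_j$ decreases by at most $2t$. Finally, (2.2) gives $1\le\mu_j\le R+\sqrt{R\Delta_1}$, so $0\le\ln\hat u_j\le4L$ throughout. Following $\sum_j\ln\hat u_j$ along the steps that start with $\Delta>\kappa/16$, we see that the number $S$ of short steps satisfies

$$S\ln(3/2)\le4nL+2n\,\sigma(\kappa/16)=O(nL).$$

For `Ncp`, we have $t\ge1/2$. If $j\in J$, then $1+r_j/2\le R$, so

$$p_j\le R\mu_j|g_j|r_j\le\mu_j(r_j^2+R^2g_j^2/4).$$

By (4.5) and (4.3), $\Delta\le(1+R^2)\delta$. Each ascent step therefore multiplies $\Delta$ by at most $1-\kappa/(4R^2)$. By (4.4), it also decreases $\Delta$ by at least $\frac\kappa4\min\{\frac12,\Delta\}$. Hence $\Delta\le1/2$ after $O(N)$ ascent steps, and each later one multiplies $\Delta$ by at most $1-\kappa/4$. □

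*Remark 7.3* The network plays no role in this proof. It applies to any finite concave functions $\Pi\le\hat\Pi$, provided that the master problems have solutions and $\theta$ has a maximizer $\bar u$ on $U$; one sets $R:=\max_j\sqrt{\bar u_j}$. In particular, under this proviso Theorem 7.2 allows any aggregation or deletion of cuts.

### 7.2 Case of a small gap

An exact iteration with $t=1$ is a proximal Newton step, so quadratic convergence is expected from [16]. The next lemma expresses it in terms of the gap. Enriching iterations cannot increase the gap, and so they cannot undo the progress.

**Lemma 7.4** *Set $\tau_0:=(\kappa\lambda/32)^2$. In each version, an exact iteration that starts with $\Delta\le\tau_0$ is an ascent step with $t=1$, and*

$$\delta\le\frac{4\Delta}\kappa,\qquad\Delta(u^+)\le\frac{512}{\kappa^2}\Delta^2.$$

*Proof* By Lemma 5.1(c), the iteration is an ascent step, and (5.3) forces $\delta\le4\Delta/\kappa\le\lambda^2/36$. Hence $t=1$, $g=d$ and $\|d\|_\infty\le1$.

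Exactness gives $\theta(u^+)-\theta(\hat u)=\delta-E(1)$. Subtract this from the first inequality of (4.4), and put $\rho_j:=\sqrt{1+d_j}$:

$$\Delta(u^+)\le\sum_j\mu_j\Big[\frac{d_j^2}{4a_j}-\frac{d_j^2}2+(\rho_j-1)^2\Big]=\sum_j\mu_j\frac{(1-a_j\rho_j)^2}{a_j}.$$

The equality holds because $d_j^2/(4a_j)=1/a_j-2+a_j$, so that the bracket equals $1/a_j-2\rho_j+a_j\rho_j^2$.

Now $1-a_j^2\rho_j^2=d_j^2(3-d_j)/4$ lies in $[0,d_j^2]$, hence $0\le1-a_j\rho_j\le d_j^2$. Since $a_j\ge1/2$, (4.3) gives $\Delta(u^+)\le2\sum_j\mu_jd_j^4\le32\delta^2$. □

## 8 Primal recovery and total complexity

The optimality conditions of (3.3) provide a supergradient $\hat y\in\hat X$ of $\hat\Pi$ at $\hat u+h$ and a vector $\nu$ normal to $U$ there. In view of (4.1), they satisfy

$$\hat y_j=z_j+\nu_j,\qquad z_j:=1-\frac{a_j}{\mu_j},\qquad\nu_j\le0,\qquad\nu_j(\hat u_j+h_j-1)=0,\tag{8.1}$$

together with $\hat\Pi(\hat u+h)=(\hat u+h)^\top\hat y$. As in [10], the multipliers of the quadratic program give $\hat y$ and flows with this load. In `Cncp`, $a_j\ge0$, so these flows never exceed the capacities.

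**Proposition 8.1** *In each version, if $\delta\le1/4$, then $\hat y$ is the load of a feasible point of (1.1), and*

$$\|\hat y-\bar y\|_2^2\le f(\hat y)-\bar f\le f(\hat y)-\theta(\hat u)\le2\delta.$$

*Proof* We have $\hat y\in X$, $g=d$ and $a_j\ge1/2$, so $0\le\hat y_j\le z_j<1$. The partial derivatives of $f$ are at least 1, hence $f(\hat y)\le f(z)+\sum_j\nu_j$. Complementarity in (8.1) gives $\hat\Pi(\hat u+h)=(\hat u+h)^\top z+\sum_j\nu_j$. Using (3.2), we deduce

$$\begin{aligned}f(\hat y)-\theta(\hat u)-\delta&\le f(z)-(\hat u+h)^\top z-\tilde\Phi(\hat u+h)\\&=\sum_j\mu_j\Big[\frac1{a_j}+(1+d_j)a_j-2-d_j+\frac{d_j^2}4\Big]\\&=\sum_j\mu_j\Big(\frac{d_j^2}{4a_j}-\frac{d_j^2}4\Big)\le\delta.\end{aligned}$$

The middle inequality of the statement is weak duality. The first follows from $\nabla^2f\succeq2I$ and optimality of $\bar y$. □

**Theorem 8.2** *Let (1.1) be feasible, $\kappa+\kappa'<1$ and $0<\varepsilon\le1/2$. Run any version of Algorithm 6.1 in exact arithmetic, with either bundle, and let $N$ be given by (1.2). Then:*

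(a) *The algorithm makes $O(N+\ln(1/\varepsilon))$ ascent steps.*

(b) *It stops after at most $P+O(N)+\log_2\log_2(1/\varepsilon)$ iterations. Each of them solves one linear or quadratic program and calls the oracle at most twice.*

(c) *It returns a feasible flow with $f(\hat y)-\theta(\hat u)\le\varepsilon$.*

*In particular,* `Cncp` *with the merged bundle and $u^1=(1,\dots,1)$ needs at most*

$$mn+O(\ln(2+\bar f))+\log_2\log_2(1/\varepsilon)$$

*iterations.*

*Proof* As long as the algorithm does not stop, $\delta>\varepsilon/2$. By (5.3), every ascent step starts with $\Delta>\kappa\varepsilon/8$, and (a) follows from Theorem 7.2.

For (b), we must count the exact iterations, all of which are ascent steps. By Theorem 7.2, only $O(N)$ of them start with $\Delta>\tau_0$.

Number the remaining ones $i=1,2,\dots$, and let $\gamma_i$ be the value of $512\Delta/\kappa^2$ at the start of the $i$th. Then $\gamma_1\le1/2$. Lemma 7.4 and monotonicity of the gap give $\gamma_{i+1}\le\gamma_i^2$. At the $i$th such iteration,

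$$\varepsilon<2\delta\le\frac{8\Delta}\kappa\le\gamma_i\le2^{-2^{i-1}},$$

so $i<1+\log_2\log_2(1/\varepsilon)$. The number of oracle calls is given by Lemma 5.1(a).

Finally, (c) is Proposition 8.1. □

*Remark 8.3* Take $\varepsilon=0$ and suppose that the algorithm does not stop. Since $P$ is finite, all late iterations are exact, and $\Delta\to0$ by Theorem 7.2. Lemma 7.4 shows that these iterations are eventually full ascent steps, and that the gap converges Q-quadratically. By (2.2) and Proposition 8.1, the whole sequences $\hat u$ and $\hat y$ converge R-quadratically to $\bar u$ and $\bar y$. This applies to the unmodified `Ncp`, and requires neither strict complementarity nor uniqueness of the optimal path flows.

## 9 Worst-case illustrations

The term $\ln(2+\bar f)$ cannot be removed. Take one arc, with a demand giving the load $1-1/R$, where $R\ge2$. Then $\bar f=R-1$ and $\Delta(u)=(R-\sqrt u)^2/R$. By (8.1), $a_1>0$, hence $d_1<2$: the price at most triples at each step. Stopping requires $\Delta\le1/2$, so that $\sqrt{\hat u}\ge R/2$. From $u^1=1$, every version therefore makes at least $2\log_3(R/2)$ ascent steps.

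We now show that, in the generality of Remark 7.3, `Ncp` has no bound polynomial in $n$ and $L$. Its use with an arbitrary polyhedral $\Pi$ is envisaged in [10, Sect. 3]. The bundle then consists of all the affine pieces returned by the oracle.

**Theorem 9.1** *For every $n$, there are a concave polyhedral function $\Pi$ on $\mathbb R^n$ and a point $u^1\in U$ such that $\theta=\Phi+\Pi$ has a maximizer on $U$, $L=O(n)$, and* `Ncp` *makes at least $T:=\lfloor e^{n/32}\rfloor$ ascent steps.*

*Proof* We first choose a pattern of oscillating prices, then a function that makes the algorithm follow it.

Consider the Markov chain on $\{0,1,2\}$ which moves from 0 to 1, from 1 to 2, and from 2 to either 0 or 2 with equal probabilities. Start it from its stationary law $(\frac14,\frac14,\frac12)$. From any state, it is in state 2 two steps later with probability at least $1/4$. Hence, for $l\ge s+2$, it is in state 0 at time $s$ and in state 2 at time $l$ with probability at least $1/16$.

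Take $n$ independent trajectories. Since $T^2(15/16)^n<1$, some realization has the following property:

(∗) whenever $1\le s\le T$ and $s+2\le l\le T+2$, some trajectory is in state 0 at time $s$ and in state 2 at time $l$.

Put $\beta:=16nT$. For $s\le T+1$, let $u_j^s$ be $1$, $\beta^2$ or $\beta^3$, according as trajectory $j$ is in state 0, 1 or 2 at time $s$. Set $\mu_j^s:=(u_j^s)^{1/2}$, $d_j^s:=u_j^{s+1}/u_j^s-1$ for $s\le T$, and $d^{T+1}:=0$. Define

$$\delta_s:=\frac14\sum_j\mu_j^s(d_j^s)^2,\qquad\theta_s:=\delta_1+\dots+\delta_{s-1}.$$

A coordinate in state 0 contributes $(\beta^2-1)^2/4$ to $\delta_s$, and any other contributes at most $\beta^3/4$. By (∗),

$$\beta^4/5\le\delta_s\le n\beta^4/4\qquad\text{for }s\le T.\tag{9.1}$$

We take $\Pi:=\min_{s\le T+1}\ell_s$, where

$$\ell_s(u):=\theta_s-\Phi(u^s)-\nabla\Phi(u^s)^\top(u-u^s)+\sum_j\frac{d_j^s}{2\mu_j^s}(u_j-u_j^s).$$

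By (2.1), the value $V_{sl}:=\Phi(u^l)+\ell_s(u^l)$ equals $\theta_s+G_{sl}-B_{sl}$, with

$$G_{sl}:=\sum_j\frac{d_j^s(u_j^l-u_j^s)}{2\mu_j^s},\qquad B_{sl}:=\sum_j\frac{(\mu_j^l-\mu_j^s)^2}{\mu_j^s}\in[0,n\beta^3].$$

A term of $G_{sl}$ is nonnegative if the state at time $s$ is 0 or 2, and is at least $-\beta^2/2$ if that state is 1. Clearly $V_{ll}=\theta_l$. For $s\ne l$, we use (9.1) in three cases.

- If $s>l$, then $V_{sl}\ge\theta_l+\beta^4/5-2n\beta^3>\theta_l$.
- If $s=l-1$, then $G_{sl}=2\delta_{l-1}$, so $\theta_l<V_{sl}\le\theta_l+\delta_{l-1}$.
- If $s\le l-2$, then by (∗) one term of $G_{sl}$ equals $(\beta^2-1)(\beta^3-1)/2\ge\beta^5/3$. Thus
$$V_{sl}\ge\theta_s+\beta^5/3-2n\beta^3\ge\theta_s+(T+1)n\beta^4/4\ge\theta_l+\delta_{l-1}.$$

Consequently, $\ell_l$ is the only active piece at $u^l$, and $\theta(u^l)=\theta_l$. Moreover, $\ell_{l-1}$ is the smallest of $\ell_1,\dots,\ell_{l-1}$ at $u^l$.

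Suppose that iteration $s\le T$ starts with center $u^s$ and bundle $\ell_1,\dots,\ell_s$, as is the case for $s=1$. The quadratic function $\tilde\Phi+\ell_s$ attains its maximum $\theta_s+\delta_s$ at $u^{s+1}$. It majorizes $\tilde\Phi+\hat\Pi$, with equality at that point. Hence $u^{s+1}$ solves the master problem and $\delta=\delta_s>1$. Since $\theta(u^{s+1})=\theta(u^s)+\delta$, the step $t=1$ is accepted and $\ell_{s+1}$ is stored. By induction, the algorithm makes $T$ ascent steps.

Finally, $u^{T+1}$ maximizes $\Phi+\ell_{T+1}$, which majorizes $\theta$ and agrees with it there. So $u^{T+1}$ maximizes $\theta$, with $R\le\beta^{3/2}$ and $\Delta_1\le\beta^5$. Hence $L=O(n)$. □

On the same instance, `Dncp` reaches any fixed accuracy in $O(n^2)$ ascent steps.

## 10 Conclusion

With capacities in the master problem and a damped first step, the Newton-cutting-plane method needs a number of ascent steps that is logarithmic in the optimal delay and in the accuracy. With merged paths, its total number of iterations is polynomial in the input length and doubly logarithmic in the accuracy.

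These bounds count master problems and oracle calls, not arithmetic operations, and a merged subgraph may grow to the whole network. Two questions remain open. We do not know whether $P$ is polynomial for the path bundle. We also do not know whether the behaviour in Theorem 9.1 occurs for the shortest-path function of a network of polynomial size.
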